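# Worst-Case Deflection in Large Bike Sharing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A rider who reaches a full station of a bike sharing system is deflected to another station. The steady state is known when deflected riders choose destinations as new users do. The model of Li, Qian and Fan allows an arbitrary deflection matrix, for which no such formula is available. We bound the long-run performance under arbitrary deflection, assuming Poisson users and riding times that are finite mixtures of sums of exponential stages.

Consider balanced demand on $N$ stations with $K\to\infty$ docks each. Suppose that the local parameters, including $K$, are $N^{o(1)}$, that the fleet is not too small, and that the trip network has commute times $N^{1+o(1)}$, as complete graphs, expanders and square grids do. We prove that the worst deflection matrix serves a fraction $N^{-(1+o(1))/K}$ of the users. Hence lost demand vanishes for all deflection matrices if and only if $K/\log N\to\infty$. A natural rule has the same threshold: on a square grid with nearest-neighbour trips, any fixed downhill bias of the deflected riders loses almost all users when $K=o(\log N)$.

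If remaining search times have bounded conditional means, the lost fraction in a large balanced network with enough bikes is at most $(\log\tau+O(\log A))/K$. Here $\tau$ is the relaxation time of the trip matrix and $A$ bounds the local parameters. The coefficient of $\log\tau$ is optimal. Both guarantees follow from a nonasymptotic comparison with the infinite-capacity network, which also covers heterogeneous stations.

**Keywords:** Bike sharing systems, closed queueing network, deflection, finite capacity, coupling, entropy method.

## 1 Introduction

A docked bike sharing system may have thousands of stations, each with only a few dozen docks. It can fail its users in two ways: (i) a user who finds an empty station is lost; (ii) a rider who finds a full station is *deflected* and must take the bike elsewhere. The second failure moves bikes, so it feeds back into the first. The basic design question is how many docks and bikes keep both failures rare.

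Closed queueing networks answer this question in two situations. With unlimited docks the steady state has product form. This underlies the fleet sizing of George and Xia [10] and the pricing guarantees of Banerjee et al. [2] and Elmachtoub and Shi [7]. With finitely many docks, product form survives if a deflected rider draws the next destination as a new user would; see Economou and Fakinos [6] and Fricker and Tibi [9]. Under that rule, Fricker and Gast [8] showed that in a large homogeneous system with $K$ docks per station and the best fleet size, a fraction $2/(K+1)$ of the stations is empty or full. Mohamed [17] recently added a spatial geometry under the same rule.

Real riders do not start a fresh trip when they are blocked. Li, Qian and Fan [14] therefore gave deflected riders their own routing matrix $\alpha$, unrelated to the trip matrix $P$. To approximate the probabilities of empty and full stations, they studied fluid and diffusion scalings in which the number $N$ of stations is fixed and the capacities grow. This leaves open how much $\alpha$ can matter when $N$ is far larger than $K$. Search among neighbouring stations is called intractable in [8], where it is simulated, and it is left aside in [17]. We know of no earlier steady-state guarantee for general $\alpha$ in this regime.

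Three further lines of work are related to ours. **(a)** For networks with finite buffers, Dai and Dai [4] proved heavy traffic limits, van Dijk [5] bounded truncation errors, and Kelly [13] determined how buffers must grow with the length of a tandem line. These works treat specified blocking mechanisms. **(b)** The approximation of a closed network by an open one with the same mean population goes back to Whitt [18], and it is justified for product-form bike sharing in [9]. **(c)** From interacting particle systems we borrow the basic coupling (Liggett [16], Andjel [1]) and the control of a Dirichlet form by entropy production (Guo et al. [11]). We also use the reduction of a zero-range Dirichlet form to that of one particle (Hermon and Salez [12]).

**Contributions of this paper:** There are three. All assume Poisson users and staged riding times, which is narrower than the renewal arrivals and general riding times of [14]. The deflection rules are more general than in [14].

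The first contribution is Theorem 1, which compares a heterogeneous docked system with the infinite-capacity network, uniformly over deflection rules. Its proof introduces an auxiliary network without capacities that is steered slowly towards the real system. The steering is slow enough for its entropy cost to be absorbed, and the places where deflected riders park never enter the entropy estimate.

The second contribution is the exact worst case (Theorem 3). Assume balanced demand, equal capacities $K\to\infty$, local parameters $N^{o(1)}$, commute times $N^{1+o(1)}$ and a sufficient fleet. Then
$$\inf_\alpha\ (\text{fraction of users served})=N^{-(1+o(1))/K}.$$
The matching upper bound comes from a general inequality between blocking and availability (Theorem 2). The same inequality shows that, on a square grid with local trips, an arbitrarily small fixed bias in $\alpha$ destroys the product-form prediction (Theorem 4).

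The third contribution concerns searches of bounded conditional mean duration. For large balanced systems with enough bikes, $\log N$ is then replaced by the logarithm of the relaxation time of $P$, plus a local term. The coefficient of this logarithm is optimal (Theorem 5).

**Organization of this paper:** Section 2 describes the system, and Section 3 represents it as a closed network. Section 4 couples it to the auxiliary network. Sections 5 and 6 prove the two general bounds. Section 7 derives the performance results, and Section 8 lists open questions.

**Useful notation:** The letter $C$ denotes an absolute constant that may change from line to line. With $A\ge2$ as in Section 2, $x\lesssim y$ means $x\le A^Cy$. Unit vectors are written $e_a$, and $|z|=\sum_az_a$.

Fix times $t_n\to\infty$. For a process $Z$, put
$$\langle Z\rangle=\lim_n\frac1{t_n}\int_0^{t_n}E[Z(t)]\,dt .$$
For an event, $\langle\cdot\rangle$ is the average of its indicator. The long-run *rate* of a class of jumps is the limit of their expected number in $[0,t_n]$ divided by $t_n$. We pass to a subsequence along which the finitely many limits in use exist. All bounds hold for every such sequence and every initial state, and so in every steady state.

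## 2 Model Description

This section specifies the system, the deflection rules and the performance measures.

**(1) Stations and fleet:** There are $N\ge2$ stations and $M\ge1$ bikes. Station $i$ has $K_i\ge1$ docks and holds $X_i(t)$ bikes.

**(2) Arrival processes:** Users reach station $i$ in a Poisson process of rate $\lambda_i$, and $\Lambda=\sum_i\lambda_i$. A user who finds no bike is lost.

**(3) The first return:** A user who rents at $i$ picks one of finitely many *routes* $r$ leaving $i$, with probability $p_r$. A route has a destination and consists of one or more successive exponential *stages*. Stage $a$ has rate $\omega_a$. Several routes may join the same stations, so all finite Erlang mixtures are allowed as riding times.

Let $p_{ij}$ be the total probability of the routes from $i$ to $j$. We assume that $P=(p_{ij})$ is irreducible, with stationary law $\pi$. Demand is *balanced* if $\lambda_i=\Lambda\pi_i$ for all $i$.

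At the end of the route the rider parks if a dock is free. Otherwise the return is *blocked* and the rider starts *searching*. The number of searching riders is $S(t)$.

We build the system from independent Poisson clocks. Route $r$ leaving $i$ has a clock of rate $\lambda_ip_r$. Stage $a$ has clocks $(a,n)$, $n\le M$, of rate $\omega_a$. When $(a,n)$ rings, the $n$th bike in that stage, if there is one, moves on.

**(4) The later returns:** A *deflection rule* prescribes when, and at which free docks, searching riders park. It may be random and depend on the whole past. Formally, it is adapted to a filtration in which the clocks are Poisson processes. Simultaneous events are carried out one at a time, starting with the clock ring. We use two classes of rules.

- **(R1) Short rides.** A search is a sequence of rides, finitely many in finite time. Each ends at a station, where the rider parks if and only if a dock is free. At every stopping time, the remaining duration of each such ride in progress has conditional mean at most $A$. The number of rides is unrestricted.
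- **(R2) Short searches.** At every stopping time, the remaining duration of each search in progress has conditional mean at most $A$. Instantaneous parking is allowed.

A *Markov rule* sends a rider from a full station $j$ to station $l$ with probability $\alpha_{jl}$, on an exponential ride with rate in $[1/A,A]$. This is the mechanism of [14], and it satisfies (R1). So does the same mechanism with any ride distributions whose mean residual lives are at most $A$.

**(5) Local and global parameters:** The number $A\ge2$ bounds the local data. We assume that
$$K_i\le A,\qquad M\le AN,\qquad \lambda_i,\ N\pi_i,\ \omega_a\in[1/A,A],$$
and that each route has at most $A$ stages.

The geometry enters through the form $\mathcal E_P(f)=\frac12\sum_{i,j}\pi_ip_{ij}(f_i-f_j)^2$. Let $\tau$ and $H$ be the smallest numbers such that, for all $f$,
$$\operatorname{Var}_\pi f\le\tau\,\mathcal E_P(f),\qquad \max_{i,j}(f_i-f_j)^2\le H\,\mathcal E_P(f).$$
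They are the relaxation time and the maximal commute time of $\bar P=(P+P^*)/2$, where $P^*$ is the time reversal of $P$ [15]. We have $1/2\le\tau\le H$. Testing with the indicator of one station gives $H\ge N$.

For simple random walk on complete graphs and regular expanders, $\tau=O(1)$ and $H=O(N)$. On the square grid, $H=O(N\log N)$ [3].

**(6) Performance measures:** The rental rate at station $i$ is $T_i=\lambda_i\langle X_i>0\rangle$. The fraction of users served is $v=\sum_iT_i/\Lambda$. The rate of blocked first returns is $B$. The mean number of full stations is $F=\sum_i\langle X_i=K_i\rangle$.

## 3 The Closed Queueing Network

In this section we regard bikes as the customers of a closed network and prove three preliminary lemmas.

**(1) Virtual nodes:** The nodes are the stations and the stages. The letters $i,j$ denote stations, and $a,b$ denote arbitrary nodes. Node $a$ holds $X_a$ bikes. Searching riders belong to no node, so $|X|+S=M$.

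**(2) Service and routing:** A node with $n$ bikes releases one at rate $s_a(n)$. Here $s_i(n)=\lambda_i1_{\{n\ge1\}}$ at a station and $s_a(n)=\omega_an$ at a stage. Let $q_{ab}$ be the routing matrix of the nodes when capacities are ignored.

Put $w_i=\pi_i$, and $w_a=\pi_ip_r$ for each stage $a$ of a route $r$ leaving $i$. Then $wq=w$ and $\sum_aw_a\le A+1$.

**(3) Product-form quantities:** For a target throughput $\theta>0$, put $\rho_i=\theta\pi_i/\lambda_i$ at stations and $\rho_a=\theta w_a/\omega_a$ at stages. Call $\theta$ *admissible* if $\rho_i\le1-1/A$ at every station. In that case define
$$M(\theta)=\sum_i\frac{\rho_i}{1-\rho_i}+\sum_{\text{stages }a}\rho_a,\qquad m_\theta=\lfloor M(\theta)-A\rfloor,\qquad \Delta=\frac1N\sum_i\rho_i^{K_i}.$$
Under the product-form law with throughput $\theta$ and no capacities, $M(\theta)$ is the mean population. The number $\Delta$ is the mean fraction of stations $i$ holding at least $K_i$ bikes.

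For a function $f$ on the nodes, let $\mathcal E_q(f)=\sum_{a,b}w_aq_{ab}(f_a-f_b)^2$.

**Lemma 1.** *For every $f$,*
$$\sum_{a,j}w_a\pi_j(f_a-f_j)^2\lesssim\tau\,\mathcal E_q(f),\qquad \sum_aw_a\max_j(f_a-f_j)^2\lesssim H\,\mathcal E_q(f).$$

**Proof:** Every edge of a route $r$ leaving $i$ has weight $w_aq_{ab}=\pi_ip_r$, and different routes share no edge. If $a$ is a stage or the destination of $r$, then Cauchy–Schwarz gives
$$(f_a-f_i)^2\le(A+1)\sum_{\text{edges }(b,b')\text{ of }r}(f_b-f_{b'})^2. \tag{1}$$
Let $o(a)$ be the origin of the route containing the stage $a$, and let $o(i)=i$. By (1), both $\mathcal E_P(f)$ and $\sum_aw_a(f_a-f_{o(a)})^2$ are $\lesssim\mathcal E_q(f)$.

The nodes with $o(a)=i$ have total weight at most $(A+1)\pi_i$. Both claims now follow from
$$(f_a-f_j)^2\le2(f_a-f_{o(a)})^2+2(f_{o(a)}-f_j)^2$$
and the definitions of $\tau$ and $H$. ∎

Next let $Z$ be a process of bike configurations on some set of nodes. Assume that it has finitely many states and that its jumps have bounded conditional intensities. It need not be Markov. Let $u(z)=\langle Z=z\rangle$, extended by zero outside the state space, and let $J(z,z')$ be the rate of jumps from $z$ to $z'$. For $\theta>0$, define
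$$\mu(z)=\prod_a\prod_{n=1}^{z_a}\frac{\theta w_a}{s_a(n)},\qquad g=\log\frac u\mu,\qquad \varphi_a(y)=\Big(\frac{u(y+e_a)\,s_a(y_a+1)}{w_a}\Big)^{1/2}. \tag{2}$$

**Lemma 2.** *If $J(z,z')>0$, then $u(z)u(z')>0$. Moreover,*
$$\sum_{z,z'}J(z,z')\,[g(z')-g(z)]=0. \tag{3}$$
*A jump from $y+e_a$ to $y+e_b$ changes $g$ by $\log(\varphi_b^2/\varphi_a^2)$, evaluated at $y$, and*
$$\varphi_a^2\log\frac{\varphi_b^2}{\varphi_a^2}\le2\varphi_a(\varphi_b-\varphi_a)=\varphi_b^2-\varphi_a^2-(\varphi_b-\varphi_a)^2. \tag{4}$$
*The left side of (4) is read as $0$ when $\varphi_a=0$.*

**Proof:** The numbers of entrances to and exits from a state differ by at most one. So the total rates into and out of each state agree. Bounded intensities give $J(z,\cdot)=0$ when $u(z)=0$. These two facts give the first claim and (3). The rest follows from $e^{g(y+e_a)}=\varphi_a(y)^2/(\theta\mu(y))$ and $\log x\le x-1$. ∎

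Finally, let $I_j=\sum\omega_aX_a$, summed over the last stages of the routes into $j$. This is the intensity of first returns at $j$.

**Lemma 3.** *Under every deflection rule, $\langle I_j^2\rangle\lesssim1$.*

**Proof:** The stage occupancies are stochastically dominated by those of the infinite-server system in which every user gets a bike. Those occupancies converge, with their moments, to independent Poisson variables with means $\lambda_ip_r/\omega_a$. Put $x=\sum_i\lambda_ip_{ij}$. Then $\langle I_j^2\rangle\le x^2+Ax$. Since $\lambda_i\le A^2N\pi_i$, we have $x\le A^2N\pi_j\le A^3$. ∎

## 4 The Joint Queueing Process

In this section we couple the system to an auxiliary network $Y$ and show that few bikes of $Y$ are missing from $X$.

Fix an admissible $\theta$ and an integer $m$ with $1\le m\le\min(M,m_\theta)$. The network $Y$ has $m$ bikes, no capacities and an arbitrary initial state. Bikes of $Y$ in excess of those of $X$ are called *ghosts*. Define
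$$G=\sum_a(Y_a-X_a)^+,\qquad \mathcal U=\{j:X_j>Y_j\},\qquad U=|\mathcal U|,\qquad U'=\sum_{\text{stages }a}(X_a-Y_a)^+.$$
Counting bikes gives
$$\sum_j(X_j-Y_j)^++U'+S=G+M-m. \tag{5}$$
The network $Y$ makes three kinds of moves.

**(1) Regular moves:** $Y$ obeys the same clocks as $X$, and its bikes are never blocked.

**(2) Relief moves:** These thin out crowded stations. Put $\bar\rho_i=\rho_i(1+\frac1{2A})$, so that $\bar\rho_i\le1-\frac1{2A}$. Let $k_i(0)=0$, and $k_i(n)=\bar\rho_i^{\,K_i-n}$ for $n\ge1$. The function $k_i$ is increasing, and
$$k_i(n)\ge1\quad\text{and}\quad 2A\,k_i(n)\ge n+1\qquad(n\ge K_i), \tag{6}$$
$$\rho_ik_i(n+1)-k_i(n)\le-\frac{k_i(n)}{3A}+2\rho_i^{K_i}\qquad(n\ge0). \tag{7}$$
For $n=0$, inequality (7) uses $(1+\frac1{2A})^{K_i}\le2$.

With intensity $\lambda_ik_i(Y_i)$, a bike is removed from station $i$. If this leaves the configuration $y$, the bike is put back at node $a$ with probability
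$$Q(y,a)=\frac{\xi_a(y_a)}{W(y)},\qquad W(y)=\sum_b\xi_b(y_b).$$
Here $\xi_i(n)=(n+1)\rho_i/(1-\rho_i)$ at stations and $\xi_a(n)=\rho_a$ at stages. Since $W\ge\sum_i\rho_i\ge\theta/A$,
$$Q(y,i)\lesssim(y_i+1)\pi_i\ \text{ at stations},\qquad Q(y,a)\lesssim w_a\ \text{ at stages}. \tag{8}$$
The rate of relief moves is $\kappa=\sum_i\lambda_i\langle k_i(Y_i)\rangle$.

**(3) Transfers:** These move a ghost to a station where $X$ has a spare bike. Put $\ell_i=\lambda_i1_{\{Y_i>X_i\}}$ at stations and $\ell_a=\omega_a(Y_a-X_a)^+$ at stages. Then $\ell_a\le s_a(Y_a)$. A bike of $Y$ moves from $a$ to $j$ with intensity $\beta\ell_a\sigma_j$, where $\beta\in(0,1]$ is chosen below. There are two schemes.

- *Scheme 1:* $\sigma_j=1$ for the smallest $j\in\mathcal U$, and $\sigma_j=0$ otherwise. We put $\Gamma=H$.
- *Scheme 2:* $\sigma_j=\pi_j1_{\{j\in\mathcal U\}}$. We put $\Gamma=\tau$.

Relief moves and transfers are driven by extra Poisson randomness, independent of everything else, and they do not affect $X$. Conditioning on this randomness shows that (R1) and (R2) remain valid at stopping times of the joint process.

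From now until the end of Section 5, $u$ and $\varphi$ are defined by (2) with $Z=Y$, and $y$ ranges over configurations of $m-1$ bikes. Put
$$D=\sum_y\mathcal E_q(\varphi(y)),\qquad \theta'=\sum_{y,a}Q(y,a)\varphi_a(y)^2.$$
The kernel $Q$ is chosen so that the following lemma holds.

**Lemma 4.** *For every nonnegative, coordinatewise nondecreasing function $\chi$,*
$$\sum_{y,a}Q(y,a)\varphi_a(y)^2\chi(y)\le\theta\langle\chi(Y)\rangle.$$
*In particular $\theta'\le\theta$. If $m=m_\theta$, then $\theta'\ge\theta-2A^2$.*

**Proof:** Put $\zeta_i(n)=n/(1-\rho_i)$ at stations and $\zeta_a(n)=n$ at stages. The definitions give
$$\xi_a(y_a)\varphi_a(y)^2=\theta\,u(y+e_a)\,\zeta_a(y_a+1).$$
Hence the sum in the lemma equals
$$\theta\sum_zu(z)\sum_{a:\,z_a\ge1}\frac{\zeta_a(z_a)}{W(z-e_a)}\,\chi(z-e_a).$$
For $|z|=m$, direct calculation gives
$$\sum_a\zeta_a(z_a)=W(z)-(M(\theta)-m),\qquad W(z)-A\le W(z-e_a)\le W(z).$$
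As $M(\theta)-m\ge A$, the weights $\zeta_a(z_a)/W(z-e_a)$ sum to at most $1$. This proves the inequality.

If $m=m_\theta$, then $M(\theta)-m\le A+1$. The weights then sum to at least $1-(A+1)/W(z)\ge1-2A^2/\theta$. ∎

**Lemma 5.** *In either scheme, $\beta$ can be chosen so that the following holds for every deflection rule. The count $G$ increases at rate at most $4\kappa$, it decreases at rate at most $4\kappa$, and*
$$D+\kappa\lesssim N\Delta. \tag{9}$$
*Furthermore,*
$$\langle G1_{\{U>0\}}\rangle\lesssim HN\Delta\ \text{ in Scheme 1},\qquad \langle GU\rangle\lesssim\tau N^2\Delta\ \text{ in Scheme 2}. \tag{10}$$

**Proof:** *Step 1: counting ghosts.* A clock that moves a bike only in $Y$ moves a ghost. A clock that moves a bike only in $X$ acts at a node with $X_a>Y_a$. Neither increases $G$, and neither does the parking of a searching rider. A clock that moves a bike in both systems increases $G$ only if the bike of $X$ is blocked at a station with $Y_i\ge K_i$.

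Each such event increases $\sum_i(Y_i-K_i)^+$ by one. This sum is bounded. By (6), it decreases at rate at most
$$\sum_i\lambda_i\big\langle(1+\beta+k_i(Y_i))1_{\{Y_i>K_i\}}\big\rangle\le3\kappa.$$
A relief move increases $G$ by at most one. Thus $G$ increases, and hence also decreases, at rate at most $4\kappa$. Every transfer decreases $G$, so the rate $R$ of transfers satisfies
$$R=\beta\Big\langle\sum_a\ell_a\sum_j\sigma_j\Big\rangle\le4\kappa. \tag{11}$$

*Step 2: the entropy balance.* We estimate the contribution of each kind of move to (3).

Regular moves from $y+e_a$ to $y+e_b$ have rate $w_aq_{ab}\varphi_a(y)^2$. By (4) and $wq=w$, they contribute at most $-D$.

Relief moves from $y+e_i$ to $y+e_a$ have rate $\pi_ik_i(y_i+1)\varphi_i(y)^2Q(y,a)$. By (4), they contribute at most
$$\sum_{y,i}\pi_ik_i(y_i+1)\Big[\sum_aQ(y,a)\varphi_a(y)^2-\varphi_i(y)^2\Big].$$
Apply Lemma 4 with $\chi(y)=\sum_i\pi_ik_i(y_i+1)$, and then use (7). The contribution is at most
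$$\sum_i\lambda_i\big\langle\rho_ik_i(Y_i+1)-k_i(Y_i)\big\rangle\le-\frac\kappa{3A}+2AN\Delta.$$

Let $J(y,a,j)$ be the rate of transfers from $y+e_a$ to $y+e_j$. In Scheme 1 we have $\sum_jJ(y,a,j)\le\beta w_a\varphi_a(y)^2$. In Scheme 2 we have $J(y,a,j)\le\beta\pi_jw_a\varphi_a(y)^2$. In both cases Lemma 1 gives
$$\sum_{y,a,j}J(y,a,j)\frac{(\varphi_j-\varphi_a)^2}{\varphi_a^2}\le\beta A^{C_1}\Gamma D$$
for an absolute constant $C_1\ge0$. Terms with $J=0$ are omitted. By (4) and Cauchy–Schwarz, transfers contribute at most
$$2\sum_{y,a,j}J(y,a,j)\frac{|\varphi_j-\varphi_a|}{\varphi_a}\le2\big(R\beta A^{C_1}\Gamma D\big)^{1/2}\le\frac D2+2\beta A^{C_1}\Gamma R.$$

*Step 3: choosing the speed.* Take $\beta=(48A^{C_1+1}\Gamma)^{-1}$. By (11), the last term above is at most $\kappa/(6A)$. The three contributions sum to zero, so
$$\frac D2+\frac\kappa{6A}\le2AN\Delta.$$
This is (9).

By (6), $G\lesssim\sum_a\ell_a+\sum_ik_i(Y_i)$. Therefore (9) and (11) give $\langle G\sum_j\sigma_j\rangle\lesssim\Gamma N\Delta$. In Scheme 1, $\sum_j\sigma_j=1_{\{U>0\}}$. In Scheme 2, $\sum_j\sigma_j\ge U/(AN)$. This proves (10). ∎

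Inequality (10) says that ghosts rarely coexist with spare parked bikes. The spare bikes could still be riding or searching, and this is where (R1) and (R2) are needed.

**Lemma 6.** *Use Scheme 1 under (R1) and Scheme 2 under (R2). If $\Gamma\Delta\le1$, then $\langle G\rangle\lesssim N(\Gamma\Delta)^{1/4}$.*

**Proof:** **Case 1: (R1).** Let $\mathcal A$ be the event that $G>0$, $U=0$ and $Y_i<K_i$ for all $i$. Outside $\mathcal A$,
$$G\le G1_{\{U>0\}}+m\sum_ik_i(Y_i).$$
By (9), (10) and $H\ge N$, we get $\langle G1_{\mathcal A^c}\rangle\lesssim HN\Delta$.

Call an *episode* a maximal time interval on which $\mathcal A$ holds, $G$ is constant and no relief move occurs. During an episode no station of $X$ is full. A bike that parks in $X$ alone either lowers $G$ or makes $U$ positive, so it ends the episode.

We claim that an episode has conditional mean length at most $A^2$. At its start, $U'+S\ge1$ by (5). If $S\ge1$, the episode ends no later than the current ride of one searching rider, and (R1) applies. Otherwise some stage has $X_a>Y_a$. This excess is cancelled by an arriving ghost, which ends the episode, or else it moves on, with intensity at least $\omega_a$. When it moves on, it either ends the episode or leaves an excess at the next stage. There are at most $A$ stages, each of mean at most $A$, so the claim follows.

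Apart from time $0$, an episode can start only at one of the following events:

- a change of $G$, a relief move, or a rental at a station with $Y_i=K_i$, which together have rate at most $10\kappa$;
- a rental at the only station of $\mathcal U$, which has intensity at most $A1_{\{U>0\}}$.

The only other way for $U$ to reach $0$ is a common arrival at which $X$ is blocked. That leaves $Y_j\ge K_j$, so $\mathcal A$ fails.

Weighting each episode by its value of $G$, we obtain
$$\langle G1_{\mathcal A}\rangle\lesssim m\kappa+\langle G1_{\{U>0\}}\rangle\lesssim HN\Delta.$$
Hence $\langle G\rangle\lesssim NH\Delta\le N(H\Delta)^{1/4}$.

**Case 2: (R2).** By (5), $G\le AU+U'+S$. We have already bounded $\langle GU\rangle$, so we estimate $\langle GU'\rangle$ and $\langle GS\rangle$.

Let $d_a\le A^2$ be the mean remaining riding time of a bike in stage $a$. Put
$$\Psi=\sum_{\text{stages }a}d_a(X_a-Y_a)^+,$$
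so that $\Psi\lesssim N$. A rental in $X$ alone raises $\Psi$ by at most $A^2$, and such rentals have intensity at most $AU$. A move out of stage $a$ in $X$ alone lowers $\Psi$ by at least $1/\omega_a$, and it has intensity $\omega_a(X_a-Y_a)^+$. No other event raises $\Psi$. The product $G\Psi$ is bounded, so its long-run drift is zero. Thus
$$\langle GU'\rangle\le A^3\langle GU\rangle+4\kappa\max\Psi\lesssim\tau N^2\Delta.$$

During a search, $G$ is at most its value just before the blocked return plus the number of its increases since then. Integrate this bound over each search and sum over searches. Apply (R2) at each blocked return, and also at each increase of $G$, when at most $M$ searches are in progress. This gives
$$\langle GS\rangle\le A\Big\langle G\sum_jI_j1_{\{X_j=K_j\}}\Big\rangle+4AM\kappa.$$
By (6),
$$\sum_j1_{\{X_j=K_j\}}\le U+\sum_jk_j(Y_j). \tag{12}$$
Cauchy–Schwarz, Lemma 3 and $G\lesssim N$ now yield
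$$\Big\langle G\sum_jI_j1_{\{X_j=K_j\}}\Big\rangle\lesssim N^{1/2}\big(N\langle GU\rangle+N^2\kappa\big)^{1/2}\lesssim N^2(\tau\Delta)^{1/2}.$$
Altogether $\langle G\rangle^2\le\langle G^2\rangle\lesssim N^2(\tau\Delta)^{1/2}$. ∎

## 5 Comparison Bounds

In this section we compare the real system with the product-form prediction $T_i\approx\theta\pi_i$. Demand need not be balanced, and capacities need not be equal.

**Theorem 1 (Comparison Theorem).** *There is an absolute constant $C$ such that the following holds for every admissible $\theta$.*

*(a) Suppose that $M\ge m_\theta$. Put $\Gamma=H$ if the deflection rule satisfies (R1), and $\Gamma=\tau$ if it satisfies (R2). Then*
$$\sum_i(\theta\pi_i-T_i)^+\le A^CN(\Gamma\Delta)^{1/4}+2A^2.$$

*(b) Suppose that $M\le m_\theta$. Then, for every deflection rule,*
$$\sum_i(T_i-\theta\pi_i)^++B+F\le A^CN(\tau\Delta)^{1/4}.$$

**Proof:** In (b), put $\Gamma=\tau$. Both left sides are $\lesssim N$, so we may assume $\Gamma\Delta\le1$. If $m_\theta\le0$, then $\theta\le AM(\theta)\le2A^2$, so (a) is trivial and (b) is vacuous. Otherwise take $m=\min(M,m_\theta)$, and use the scheme belonging to $\Gamma$.

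*The throughput of $Y$.* Put $T_j^Y=\lambda_j\langle Y_j>0\rangle=\pi_j\sum_y\varphi_j(y)^2$. Then
$$\sum_j|T_j^Y-\theta'\pi_j|\le\sum_{y,a,j}Q(y,a)\,\pi_j\,|\varphi_j^2-\varphi_a^2|.$$

First take the terms in which $a$ is a station with $y_a\ge K_a$. By (6) and (8), $Q(y,a)\lesssim\pi_ak_a(y_a)$. Since $k_a$ is increasing,
$$\sum_yk_a(y_a)\,\pi_j\varphi_j(y)^2\le\lambda_j\langle k_a(Y_a)\rangle$$
for all $j$, including $j=a$. Bounding $|\varphi_j^2-\varphi_a^2|$ by $\varphi_j^2+\varphi_a^2$ shows that these terms total $\lesssim\kappa$.

In the other terms, $Q(y,a)\lesssim w_a$. Also
$$\sum_{y,a}w_a\varphi_a^2=\Big\langle\sum_as_a(Y_a)\Big\rangle\le Am\lesssim N.$$
By Cauchy–Schwarz and Lemma 1, these terms total $\lesssim(\tau DN)^{1/2}$. With (9), we conclude that
$$\sum_j|T_j^Y-\theta'\pi_j|\lesssim N(\tau\Delta)^{1/2}. \tag{13}$$

*Part (a).* Here $m=m_\theta$, so $\theta'\ge\theta-2A^2$ by Lemma 4. A station that is empty in $X$ but not in $Y$ holds a ghost. Hence $\sum_j(T_j^Y-T_j)^+\le A\langle G\rangle$. Now combine (13) with Lemma 6.

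*Part (b).* Here $m=M$, so $U\le G$ by (5). By (10),
$$\langle U\rangle\le\langle GU\rangle^{1/2}\lesssim N(\tau\Delta)^{1/2}.$$
We have $\sum_j(T_j-T_j^Y)^+\le A\langle U\rangle$ and $\theta'\le\theta$, so (13) bounds the first term. By (9) and (12), $F\lesssim N(\tau\Delta)^{1/2}$. Finally, Cauchy–Schwarz and Lemma 3 give
$$B=\sum_j\langle I_j1_{\{X_j=K_j\}}\rangle\lesssim(NF)^{1/2}\lesssim N(\tau\Delta)^{1/4}. \qquad ∎$$

**Remark 1.** Part (a) does not assume that full stations are rare in the real system. The fleet may be far larger than $m_\theta$, and much of the city may be saturated. Only the comparison network needs a small $\Delta$.

## 6 Converse Bounds

In this section we show that a region with few blocked returns and little exchange with the rest of the city must have many empty stations.

For a set $\Omega$ of stations, let $B_\Omega$ be the rate of first returns blocked in $\Omega$. Define
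$$\Phi=\sum_{i\in\Omega,\,j\notin\Omega}\pi_ip_{ij},\qquad \eta=\frac{B_\Omega+\Lambda\Phi+1}N,\qquad v_\Omega=\frac1{\pi(\Omega)}\sum_{j\in\Omega}\pi_j\langle X_j>0\rangle.$$

**Theorem 2 (Converse Theorem).** *Suppose that demand is balanced, and put $K=\max_iK_i$. Let $\pi(\Omega)\ge1/2$. Suppose that searching riders park in $\Omega$ with conditional intensity at most $AM$, as they do under every Markov rule. Then, for all $t\ge1$,*
$$v_\Omega\le\big(A^C\,t\,\eta\log N\big)^{1/(K+1)}+A^C\Big(\frac1N+\frac H{Nt}\Big).$$

**Proof:** *Step 1: the entropy balance in $\Omega$.* Call a route *internal* if both of its ends lie in $\Omega$. Let $Z$ be the restriction of $X$ to the stations of $\Omega$ and the stages of internal routes. Apply Lemma 2 to $Z$ with $\theta=\Lambda$. Then $\mu$ does not depend on the station coordinates. Put
$$D_\Omega=\sum_y\sum_{(a,b)}w_aq_{ab}\big(\varphi_a(y)-\varphi_b(y)\big)^2.$$
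Here $(a,b)$ runs over the edges of internal routes, and $y$ runs over all nonnegative integer configurations.

The move $y+e_a\to y+e_b$ has rate $w_aq_{ab}\varphi_a^2$, unless $b$ is a station that is full in $y$. The excluded terms have $\varphi_b=0$, and their values of $w_aq_{ab}\varphi_a^2$ sum to at most $B_\Omega$. By (4), the moves along internal edges contribute to (3) at most
$$-D_\Omega+2B_\Omega+\sum_y\sum_{(a,b)}w_aq_{ab}(\varphi_b^2-\varphi_a^2).$$
In the last sum the stages cancel. The coefficient of $\varphi_j^2$ is at most $\pi_j\sum_{l\notin\Omega}p_{jl}$, and $\sum_y\varphi_j^2\le\Lambda$. So that sum is at most $\Lambda\Phi$.

Every other jump of $Z$ removes a bike, or adds one at a station. Removals have rate at most $B_\Omega+\Lambda\Phi$, and additions have the same rate as removals. The total rate $J_0$ of these jumps is therefore at most $2\eta N$.

For each of these jumps, $J(z,z')\lesssim Nu(z)$. The ratio $\mu(z)/\mu(z')$ equals $1$ for a change at a station. It is at most $\Lambda w_a/\omega_a$ for a removal from stage $a$. For fixed $z'$, these ratios sum to $\lesssim N$. Summing over the jumps in question gives
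$$\sum J(z,z')\,e^{g(z')-g(z)}\lesssim N^2.$$
By Jensen's inequality, they contribute at most $J_0\log(A^CN^2/J_0)\lesssim\eta N\log N$ to (3). We conclude that
$$D_\Omega\lesssim\eta N\log N. \tag{14}$$

*Step 2: shift operators.* Let $\psi=\sqrt u$, a unit vector in $\ell^2$ of the configurations. For $j\in\Omega$, define $(L_jf)(y)=f(y+e_j)$. For $j\notin\Omega$, let $L_j$ be the identity. These operators are commuting contractions. For $j\in\Omega$,
$$\varphi_j=\sqrt\Lambda\,L_j\psi,\qquad L_j^{K+1}\psi=0.$$
The second identity expresses the capacity constraint.

Use (1) and (14) for pairs of stations inside $\Omega$. Pairs that cross the boundary of $\Omega$ have total weight $2\Phi$. We obtain
$$\sum_{i,j}\pi_ip_{ij}\|L_i\psi-L_j\psi\|^2\lesssim\eta\log N. \tag{15}$$

*Step 3: a spreading kernel.* Let $\nu=e^{t(\bar P-I)}$. Applying $1-e^{-tx}\le tx$ to the eigenvalues of $I-\bar P$, we deduce from (15) that
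$$\sum_{i,j}\pi_i\nu_{ij}\|L_i\psi-L_j\psi\|^2\lesssim t\eta\log N. \tag{16}$$

Fix $i$ and put $h_j=\nu_{ij}/\pi_j$. The spectral expansion of $h$ and the bound $xe^{-tx}\le1/t$ give $\mathcal E_P(h)\le(h_i-1)/t$. Since $\min h\le1$,
$$(\max h-1)^2\le H\mathcal E_P(h)\le H(\max h-1)/t.$$
Therefore
$$\delta:=\max_{i,j}\nu_{ij}\le\frac AN\Big(1+\frac Ht\Big).$$

*Step 4: comparing one station with $K+1$ stations.* For $i\in\Omega$, draw $j_0,\dots,j_K$ independently from $\nu_{i\cdot}$. Replace the factors of $L_{j_0}\cdots L_{j_K}$ by $L_i$ one at a time. Since $L_i^{K+1}\psi=0$,
$$\|L_{j_0}\cdots L_{j_K}\psi\|\le\sum_{n=0}^K\|L_{j_n}\psi-L_i\psi\|. \tag{17}$$

The square of the left side is the $u$-probability that $z\ge\sum_{n:\,j_n\in\Omega}e_{j_n}$. Given $z$, call $j$ *good* if $j\notin\Omega$ or $z_j>0$. Let $x_i(z)$ be the $\nu_{i\cdot}$-probability of the good stations. The event above holds whenever $j_0,\dots,j_K$ are good and distinct. This has probability at least $((x_i(z)-K\delta)^+)^{K+1}$.

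Now draw $z$ from $u$, and draw $i$ from $\pi$ conditioned on $\Omega$. Because $\pi\nu=\pi$, the mean of $1-x_i(z)$ is at most $1-v_\Omega$. Square (17), average, and use Jensen's inequality and (16). The result is
$$\big((v_\Omega-K\delta)^+\big)^{K+1}\lesssim t\eta\log N,$$
which is the assertion. ∎

## 7 Performance Analysis

This section combines the two bounds. Throughout, demand is balanced and every station has $K$ docks. Let
$$M_{\rm road}=\Lambda\sum_{\text{stages }a}w_a/\omega_a$$
be the mean number of riding bikes when every user is served. For $\theta=e^{-\varepsilon}\Lambda$ with $\varepsilon\ge2/K$, we have $1-e^{-\varepsilon}\ge1/A$. So $\theta$ is admissible, and
$$\Delta=e^{-\varepsilon K},\qquad m_\theta\le M_{\rm road}+N/\varepsilon. \tag{18}$$

Call a sequence of systems with $N\to\infty$ *regular* if $K\to\infty$, $A=N^{o(1)}$ and $H=N^{1+o(1)}$. Along such a sequence, for fixed $x,c>0$,
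$$N^{-x/K}\pm N^{-c}=N^{-(x+o(1))/K}. \tag{19}$$
Indeed, $N^{-x/K}=N^{-o(1)}$ and $KN^{-c+o(1)}\to0$.

Apply Theorem 2 with $t=N^c$, use (19), and let $c\downarrow0$. For regular sequences satisfying the hypotheses of that theorem, and for fixed $x>0$, this gives
$$\eta\le N^{-x+o(1)}\quad\Longrightarrow\quad v_\Omega\le N^{-(x-o(1))/K}. \tag{20}$$

**(1) The worst deflection matrix.**

**Theorem 3.** *Consider a regular sequence of balanced systems with $M\ge M_{\rm road}+NK/\log N$.*

*(a) Uniformly over all rules satisfying (R1), $v\ge N^{-(1+o(1))/K}$.*

*(b) There is a Markov rule for which $v\le N^{-(1-o(1))/K}$.*

*In particular, if $K/\log N\to c\in[0,\infty]$, then the infimum of $v$ over deflection matrices tends to $e^{-1/c}$. This limit is read as $0$ for $c=0$ and as $1$ for $c=\infty$.*

**Proof:** For (a), fix $x>0$ and take $\varepsilon=(1+x)(\log N)/K$. By (18), $M\ge m_\theta$ and $H\Delta=N^{-x+o(1)}$. Theorem 1(a) gives
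$$v\ge N^{-(1+x)/K}-N^{-x/4+o(1)}-N^{-1+o(1)}.$$
Apply (19) and let $x\downarrow0$.

For (b), take $\alpha_{j1}=1$ for $j\ne1$, and $\alpha_{12}=1$. Let $\Omega=\{3,\dots,N\}$. Count the bikes that are searching or are parked at station 1 or 2. This bounded count rises at each first return blocked in $\Omega$, and it falls only at rentals at stations 1 and 2. So $B_\Omega\le2A$.

Also $\Lambda\Phi\le\lambda_1+\lambda_2\le2A$. Thus $\eta\le N^{-1+o(1)}$. Since $v\le v_\Omega+2A/N$, the claim follows from (19) and (20). ∎

**(2) A city on a slope.** The rule just used is artificial, but a slight local preference has a similar effect.

Place $N=n^2$ stations on an $n\times n$ grid, with $\lambda_i=1$ and with all rides exponential of mean 1. A trip goes one step left, right, up or down, each with probability $1/4$. A deflected rider goes left or right with probability $1/4$ each, down with probability $1/4+\gamma$, and up with probability $1/4-\gamma$. A step that would leave the grid is replaced by a ride back to the same station.

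For $\gamma=0$ we have $\alpha=P$. By the product form [9, Theorem 3.1], the station occupancies then have the same stationary law as in the homogeneous model of [8]. So for fixed $K$ and $M=\lfloor N(K/2+1)\rfloor$, we have $v\to K/(K+1)$.

**Theorem 4.** *Fix $\gamma\in(0,1/4]$. Let $N\to\infty$ with $K=N^{o(1)}$ and $M\le N^{1+o(1)}$.*

*(a) If $K=o(\log N)$, and in particular if $K$ is fixed, then $v\to0$.*

*(b) If $K\to\infty$ and $M\ge N+NK/\log N$, then*
$$N^{-(1+o(1))/K}\le v\le N^{-(1/2-o(1))/K}.$$

**Proof:** Number the rows from the bottom. Let $V_l\le n$ be the rental rate in row $l$. Let $E_l$ be the rate at which deflection rides start in row $l$. These rides have mean 1, so $\sum_lE_l\le M$.

Assign each bike to the row where it is parked or towards which it is riding. Crossings between rows $l$ and $l+1$ balance, so
$$(\tfrac14+\gamma)E_{l+1}-(\tfrac14-\gamma)E_l=\tfrac14(V_l-V_{l+1}). \tag{21}$$
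Hence $E_{l+1}\le(1-4\gamma)E_l+n$. For $l_0=1+\lceil(\log M)/(4\gamma)\rceil$, it follows that $E_{l_0}\le1+n/(4\gamma)$. Summing (21) over $l_0\le l<n$ gives
$$2\gamma\sum_{l>l_0}E_l\le\tfrac14(E_{l_0}+n)=O(n).$$

Let $\Omega$ consist of the rows above $l_0$. Then $B_\Omega=O(n)$ and $\Lambda\Phi=n/4$, so $\eta=O(N^{-1/2})$. Moreover, $v\le v_\Omega+N^{-1/2+o(1)}$ and $H=O(N\log N)$.

Theorem 2 with $t=N^{1/4}$ gives
$$v\le N^{-(1/4-o(1))/(K+1)}+o(1),$$
which proves (a). Part (b) follows from (19), (20) and Theorem 3(a). ∎

**Remark 2.** Theorem 4 concerns local trips and a biased search. It does not conflict with the simulations in [8], which found that local search alone changes little.

**(3) Short searches.** When riders cannot circle for long, the relaxation time takes the place of the number of stations.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For a balanced system with $K$ docks per station, put*
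$$\varepsilon=\frac{\log\tau+C_0\log A}K,\qquad\theta=e^{-\varepsilon}\Lambda.$$

*(a) Suppose that the rule satisfies (R2) and that $M\ge m_\theta$, for which $M\ge M_{\rm road}+N/\varepsilon$ suffices. Then*
$$1-v\le\varepsilon+\frac1K+\frac{2A^3}N.$$

*(b) If $M=m_\theta$, then also $B/\Lambda+F/N\le1/K$.*

*(c) There is a sequence of systems satisfying the hypotheses of (a), with $\log A=o(\log\tau)$, for which $1-v=(1+o(1))(\log\tau)/K$.*

**Proof:** Take $C_0=4C+8$, where $C\ge0$ is the constant of Theorem 1. Then $\varepsilon\ge2/K$, and (18) gives $\tau\Delta=A^{-C_0}$. Parts (a) and (b) follow from Theorem 1, because $\Lambda\ge N/A$ and $K\le A$.

For (c), take $\lambda_i=1$, exponential rides of mean 1, and $K=A=\lceil\log^2N\rceil$. Split the stations into two classes $\Omega$ and $\Omega^c$, with $|\Omega^c|=\lceil3N/\log N\rceil$. Put $p_{ij}=N^{-2}$ between the classes, and spread the remaining probability uniformly within each class.

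The matrix $P$ is symmetric, with eigenvalues $1$, $1-1/N$ and $0$. So $\tau=N$. Splitting a function into its two class means and a remainder shows that $H=O(N\log N)$.

Let $M=K|\Omega^c|$, which exceeds $M_{\rm road}+N/\varepsilon$. Let each blocked rider park at once at a free dock of $\Omega^c$. Such a dock always exists, by the choice of $M$.

Count the bikes parked in or riding towards $\Omega^c$. This count rises at each return blocked in $\Omega$, and it falls only at rentals from $\Omega^c$ to $\Omega$. Hence $B_\Omega\le1$. Also $\Lambda\Phi\le1$, so $\eta\le3/N$. By (20),
$$1-v\ge\pi(\Omega)(1-v_\Omega)\ge(1-o(1))\frac{\log N}K.$$
Part (a) gives the matching upper bound. ∎

For example, suppose that trips cross the whole city, so that $\tau=O(1)$, that $A=O(K)$, and that $N\ge K^4$. With the fleet $m_\theta$, the fraction of users who are lost or blocked is then $O((\log K)/K)$ under every rule satisfying (R2), however large $N$ is.

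## 8 Concluding Remarks

Under the assumptions of Theorem 3, a balanced bike sharing system serves almost all of its users under every deflection matrix exactly when its stations have much more than $\log N$ docks. Below that scale, a small bias among deflected riders can leave almost all stations of a grid city empty. Limits with a fixed number of stations cannot show this effect, and neither can the product-form rule $\alpha=P$. If searches are short and trips mix quickly, the performance guarantee does not deteriorate with the size of the city.

We have not optimized the powers of $A$. The results identify scales and exponents, and they are not numerical design rules. Several questions remain open:

- extending Theorem 1 to the renewal arrivals and general riding times of [14];
- finding the exact exponent in Theorem 4(b);
- deciding whether the term $\log A$ in Theorem 5(a) is needed; and
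- bounding blocked returns at half occupancy under unbiased local deflection.
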